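# Learning Linear Thresholds From Fragmented Data With a Perceptron

Claude

*Autonomous unpublished manuscript*

## Abstract

Goldberg proved that linear threshold functions can be PAC-learned from examples that each reveal a single input component, provided that the input distribution is known, has variances at most $V$, and has one-dimensional projections of density at most $M$. We give a short, elementary proof. The perceptron update is the difference of two terms. One can be estimated from a single labeled component, and the other needs no label. Novikoff's two inequalities continue to hold in expectation when these terms are sampled separately, and they bound the error directly.

In dimension $d$ the resulting sample size is $O(d^2M^2V\epsilon^{-5}\log\delta^{-1})$, in place of $O(d^7M^{12}V^6\epsilon^{-24}\log\delta^{-1})$, and the runtime is polynomial in $d$ rather than exponential. We also prove the extensions to misclassification noise of unknown rate and to distributions with point masses.

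## 1 Introduction

A *linear threshold function* labels a point of $\mathbf R^d$ according to the side of a hyperplane on which it lies. We consider learning such a function from *fragments*: each example shows its label, but only one of its $d$ input components. This is the 1-RFA (Restricted Focus of Attention) setting of Ben-David and Dichterman [1]. Its basic difficulty is that the learner cannot tell whether a hypothesis classifies an example correctly.

The rest of this section states the result to be proved, discusses earlier arguments and records two simple facts. Section 2 extracts the one property of the input distribution that we need. Section 3 gives the algorithm, proves the main theorem (theorem 7) and treats noise. Section 4 covers further input distributions, and section 5 concludes.

### 1.1 Background and Motivation

The main result of Goldberg [10] is the first statement below, and the other two are its extensions. The measures $M$ and $V$ are defined in section 1.2.

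1. If $M$ and $V$ are finite, then with probability $1-\delta$ a linear threshold function of error at most $\epsilon$ can be found from $O(d^7M^{12}V^6\epsilon^{-24}\log\delta^{-1})$ examples, in polynomial time for fixed $d$ ([10], theorems 19 and 21).
2. The learning can be done with statistical queries, and in the presence of uniform misclassification noise ([10], section 3.3).
3. The cost stays polynomial in $\epsilon^{-1}$ and $\delta^{-1}$ for finitely many point masses, alone or mixed with a distribution as above ([10], corollary 11 and theorem 20).

We prove these as theorem 7, theorem 8 and corollary 11. No result of [10] is used.

### 1.2 Formalization of the Problem

Labels are $\pm1$. The target $F$ is a linear threshold function, so $F(x)=1$ exactly when some fixed affine function of $x$ is positive. A fragment is a triple $(i,x_i,y)$, where $x$ is drawn from the input distribution $D$, the index $i\in\{1,\dots,d\}$ is uniform and independent of $x$, and $y=F(x)$. Write $\mathrm{err}(H)=\Pr(H(x)\ne F(x))$. Given $\epsilon,\delta\in(0,1/2]$, the learner must output a linear threshold function $H$ that satisfies $\mathrm{err}(H)\le\epsilon$ with probability at least $1-\delta$.

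As in [10], $D$ is known, its components have finite variances, and real arithmetic has unit cost. The learner of [10] generates unlabeled points from $D$, and so does ours. Apart from that, the main theorem needs only the mean $\mu$ of $D$ and the following two numbers.

**Definition 1** ([10]) *$V=V(D)$ is the largest of the variances of $x_1,\dots,x_d$. Let $S(D)$ be the smallest affine subspace of probability 1. Then $M=M(D)$ is the least common upper bound on the densities of the variables $a\cdot x$, where $a$ ranges over unit vectors parallel to $S(D)$.*

We allow $S(D)$ to be a proper subspace, and we assume no moments beyond the second.

### 1.3 Related Work on Chow Parameters and Perceptrons

Goldberg builds an empirical cover of all linear threshold functions and minimizes quadratic loss over it. His analysis passes from error to a separation of conditional means, then to variation distance, then to conditional label probabilities, and finally to quadratic loss. Later work suggests two shorter routes, although the papers concerned do not state his theorem.

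The first route estimates the *Chow parameters* $E[F]$ and $E[Fx_i]$. Chow [4] showed that these determine $F$, and anti-concentration makes his argument robust [7, 15]. The boosting procedure of De et al. [6] and Trevisan et al. [18] finds a bounded function with nearly the right parameters, which is then rounded to a threshold function. Diakonikolas, Kane and Stewart [7] apply this method to continuous distributions.

The second route is the closest to ours. Patrini et al. [16] observed that many losses, the perceptron loss among them, involve the labels only through $E[yx]$, and adapted stochastic gradient descent accordingly; see also Daniely and Feldman [5]. Kou, Wang and Meka [12, theorem 5.1] pair one partly erased labeled example with one complete unlabeled example at each step, and so learn halfspaces that have a margin on the unit ball. We use the same pairing. They set aside the objective $E|w\cdot x|-w\cdot E[yx]$, which degenerates as $w\to0$, in favor of a double hinge loss. They minimize that loss by projected gradient descent and appeal to a convergence theorem for the averaged iterates.

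Our simplification is that no loss has to be minimized and no Chow parameters have to be matched. The unmodified perceptron update works, with no step size, projection or averaging, and a few lines (proposition 6) bound its error. These lines replace the reconstruction and rounding of the first route, and the surrogate loss and optimization theorem of the second. They need neither a margin nor bounded inputs.

The remaining ingredients are standard. The perceptron is Rosenblatt's [17], and its analysis is Novikoff's [14], in the hinge-loss form found in [8, 9]. Unbiased estimates from sampled attributes appear in Cesa-Bianchi et al. [3]. Selecting a candidate that is close to most of the others goes back to Nemirovski and Yudin [13]. Averaging perceptron updates to handle noise is as in Blum et al. [2].

### 1.4 Technical Preliminaries

Put $\sigma=\sqrt{dV}$ (or $\sigma=1$ if $V=0$), and represent an input $x$ by
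$$z=z(x)=\big(1,\,(x-\mu)/\sigma\big)\in\mathbf R^{d+1}.$$
Let $e_0,\dots,e_d$ be the standard basis. For $w\in\mathbf R^{d+1}$ let $H_w(x)$ be $1$ if $w\cdot z>0$ and $-1$ otherwise. These are exactly the linear threshold functions. The Chow vector of $H$ is $c(H)=E[H(x)z]$. From a fragment the learner can compute
$$\phi=e_0+d\,z_i\,e_i .$$

**Fact 2** *$E[y\phi]=c(F)$, $\ E|z|^2\le2$, and $E|\phi|^2\le d+1$.*

**Proof:** For fixed $x$, the average of $\phi$ over $i$ is $z$. The two bounds follow from $E[z_j^2]\le1/d$ for $1\le j\le d$. □

Write $s_+=\max\{s,0\}$.

**Definition 3** *A vector $u$ is an $\alpha$-witness for $F$ if $E\,(1-F(x)\,u\cdot z)_+\le\alpha$. A function $R\ge1$ is a witness bound for $D$ if, for each $\alpha\in(0,1]$, every linear threshold function has an $\alpha$-witness of length at most $R(\alpha)$.*

**Fact 4** *For every $w$ and every $\alpha$-witness $u$ for $F$,*
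$$w\cdot\big(c(F)-c(H_w)\big)\le0,\qquad u\cdot\big(c(F)-c(H_w)\big)\ge2\big(\mathrm{err}(H_w)-\alpha\big).$$

**Proof:** Let $I$ be the indicator of the event $H_w(x)\neq F(x)$. Then $c(F)-c(H_w)=2E[I\,F(x)\,z]$. For the first inequality, note that $F(x)\,w\cdot z\le0$ whenever $I=1$. For the second, take expectations in $I\,F(x)\,u\cdot z\ge I-(1-F(x)\,u\cdot z)_+$. □

## 2 Effect of the Input Distribution on the Length of Witnesses

A bound on density leaves little probability near the target hyperplane. A multiple of the target's own weight vector is therefore a witness.

**Lemma 5** *If $M$ is finite, then $R(\alpha)=6M\sigma\,\alpha^{-3/2}$ is a witness bound for $D$.*

**Proof:** For a unit vector $a$ parallel to $S(D)$, the variable $a\cdot(x-\mu)$ has density at most $M$ and second moment at most $\sigma^2$. By Chebyshev's inequality, $3/4\le\Pr(|a\cdot(x-\mu)|\le2\sigma)\le4M\sigma$. Hence $R\ge1$.

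Let $p$ be the probability of the rarer label of $F$. If $p\le\alpha/2$, then one of $\pm e_0$ is an $\alpha$-witness.

Otherwise $F$ is not constant on $S(D)$. On that subspace it is therefore given by the sign of $\ell(x)=a\cdot(x-\mu)-\theta$, for some $a$ as above. One of the two labels requires $|a\cdot(x-\mu)|\ge|\theta|$, so $\theta^2\le\sigma^2/p\le2\sigma^2/\alpha$. Take $u=(M/\alpha)(-\theta,\sigma a)$. Then $|u|^2\le3M^2\sigma^2/\alpha^3$, and $F(x)\,u\cdot z=M|\ell(x)|/\alpha$ on $S(D)$. Hence
$$E\,(1-F(x)\,u\cdot z)_+\le M\int_{\mathbf R}(1-M|s|/\alpha)_+\,ds=\alpha. \qquad\square$$

## 3 A PAC Algorithm

We describe the algorithm for any distribution with a witness bound $R$, and then justify it.

### 3.1 The Algorithm

Put $\alpha=\epsilon/32$ and $T=\lceil2dR(\alpha)^2/\alpha^2\rceil$.

1. Start from $w_0=0$. For $t=0,\dots,T-1$, take a fresh fragment and a fresh unlabeled point $x'$ from $D$, and set
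$$w_{t+1}=w_t+y\phi-H_{w_t}(x')\,z(x').$$
2. Take $H_{w_\tau}$ as a candidate, where $\tau$ is uniform in $\{0,\dots,T-1\}$.
3. Run steps 1 and 2 independently $k=\lceil8\ln(2/\delta)\rceil$ times, and draw $\lceil32\epsilon^{-2}\ln(2k^2/\delta)\rceil$ further unlabeled points. Call two candidates *close* if they disagree on at most a $5\epsilon/8$ fraction of these points. Output a candidate that is close to more than $k/2$ candidates, counting itself. If there is none, output any candidate.

Step 3 serves only to make the dependence on $\delta^{-1}$ logarithmic.

### 3.2 Justification of the Algorithm

The idea is that $|w_t|$ grows at most like $\sqrt t$, whereas $u\cdot w_t$ grows linearly for as long as the error is large.

**Proposition 6** *If $u$ is an $\alpha$-witness for $F$, then $E\,\mathrm{err}(H_{w_\tau})\le\alpha+|u|\sqrt{2d/T}$.*

**Proof:** Let $g_t=w_{t+1}-w_t$. By fact 2,
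$$E[g_t\mid w_t]=c(F)-c(H_{w_t}),\qquad E|g_t|^2\le2(d+1)+4\le8d.$$
The first inequality of fact 4 gives $E[w_t\cdot g_t]\le0$. So $E|w_{t+1}|^2\le E|w_t|^2+8d$, and hence $E|w_T|^2\le8dT$. The second inequality, summed over $t$, gives
$$2\sum_{t<T}\big(E\,\mathrm{err}(H_{w_t})-\alpha\big)\le E[u\cdot w_T]\le|u|\sqrt{8dT}.$$
Divide by $2T$. □

For step 3 we use Hoeffding's inequality [11]. It says that the average of $n$ independent $[0,1]$-valued variables exceeds its mean by $s$ or more with probability at most $e^{-2ns^2}$, and likewise for falling below its mean.

**Theorem 7** *If $D$ has witness bound $R$, then with probability at least $1-\delta$ the algorithm outputs a linear threshold function of error at most $\epsilon$. It uses $O(kT)$ fragments and unlabeled points, and $O(dk^3T)$ arithmetic operations. In particular, if $M$ and $V$ are finite, the sample size is*
$$O\big(d^2M^2V\,\epsilon^{-5}\log\delta^{-1}\big),$$
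*and the runtime is polynomial in $d$, $M^2V$, $\epsilon^{-1}$ and $\log\delta^{-1}$.*

**Proof:** By proposition 6, each candidate has expected error at most $2\alpha=\epsilon/16$. Call a candidate *good* if its error is at most $\epsilon/4$. By Markov's inequality, each is good with probability at least $3/4$. By Hoeffding's inequality and a union bound over pairs, each of the following fails with probability at most $\delta/2$:

- more than $k/2$ candidates are good;
- every observed rate of disagreement in step 3 is within $\epsilon/8$ of the true rate.

Suppose both hold. Any two good candidates are close, so some candidate qualifies for output. Any candidate that qualifies is close to a good one, so its error is at most $5\epsilon/8+\epsilon/8+\epsilon/4=\epsilon$.

Each update costs $O(d)$ operations. Step 3 uses $O(k/\epsilon^2)$ points, at $O(kd+k^2)$ operations each. Since $T\ge\epsilon^{-2}$, the stated costs follow. Finally, lemma 5 gives $T=\lceil72\,d^2M^2V/\alpha^5\rceil$. □

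**Comment:** The proof of lemma 5 shows that $dM^2V\ge(3/16)^2$. So our factor $d\,(dM^2V)$ is always at most a constant times the factor $d\,(dM^2V)^6$ of [10].

### 3.3 Misclassification Noise and Statistical Queries

Suppose now that each label is reversed independently with an unknown probability $\nu\le\nu_b$, where $\nu_b<1/2$ is given. Put $\rho=1-2\nu$ and $\rho_0=1-2\nu_b$. Then $E[y\phi]=\rho\,c(F)$, so we would like to multiply the unlabeled term of the update by $\rho$. It is enough to use the smallest multiplier that keeps $|w_t|$ growing slowly.

**Theorem 8** *If $D$ has witness bound $R$, then linear threshold functions can be learned from noisy fragments with sample size and runtime polynomial in $d$, $\epsilon^{-1}$, $\rho_0^{-1}$, $\log\delta^{-1}$ and $R(\rho_0\epsilon/48)$.*

**Proof:** Put $\alpha=\rho_0\epsilon/48$, write $R$ for $R(\alpha)$, and let
$$T=\lceil7R^2/\alpha^2\rceil,\qquad\eta=1/(8T),\qquad n=\lceil(d+1+2T)/(\alpha\eta^2)\rceil.$$
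Only step 1 changes. Let $b$ be the average of $y\phi$ over $n$ fragments. In round $t$, let $b_t$ be the average of $H_{w_t}(x')z(x')$ over $n$ fresh unlabeled points. Let $r_t$ be the least $r\in[\rho_0,1]$ with $w_t\cdot(b-rb_t)\le1$, or $1$ if there is none. Set $w_{t+1}=w_t+g_t$, where $g_t=b-r_tb_t$.

By fact 2 and Chebyshev's inequality, with probability at least $1-\alpha$ we have
$$|b-\rho\,c(F)|\le\eta\quad\text{and}\quad|b_t-c(H_{w_t})|\le\eta\ \text{ for all }t<T.$$
Assume this. Chow vectors have length at most $\sqrt2$, so $|g_t|\le4$ and $|w_t|\le4T$. By fact 4, $w_t\cdot(b-\rho b_t)\le2\eta|w_t|\le1$. Hence $r_t\le\rho$ and $w_t\cdot g_t\le1$, which gives $|w_T|^2\le18T$.

Let $u$ be an $\alpha$-witness with $|u|\le R$. Since $u\cdot c(F)\ge1-\alpha\ge0$ and $\rho_0\le r_t\le\rho$, fact 4 gives
$$u\cdot g_t\ge r_t\,u\cdot\big(c(F)-c(H_{w_t})\big)-2\eta R\ge2\rho_0\,\mathrm{err}(H_{w_t})-2\alpha-2\eta R.$$
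Summing over $t$,
$$2\rho_0\sum_{t<T}\mathrm{err}(H_{w_t})\le2\alpha T+R/4+R\sqrt{18T}\le4\alpha T.$$
Allowing for the excluded event, a candidate has expected error at most $2\alpha/\rho_0+\alpha\le\epsilon/16$. That is all the analysis of step 3 required. □

**Comment:** With $\rho=\rho_0=1$ this is also a statistical query algorithm. In that model the learner has unlabeled points, and may ask for the probability of any predicate of a fragment to within a stated tolerance. Labels enter only through $b$, so it suffices to estimate $c(F)$ to within $\eta$.

Let $K=\lceil5\sqrt{d+1}/\eta\rceil$. Each component $Y$ of $y\phi$ has $E[Y^2]\le1$. Clipping $Y$ to $[-K,K]$ and rounding it to a multiple of $1/K$ therefore moves its mean by at most $2/K$. Querying the probabilities of the $2K^2+1$ resulting values with tolerance $K^{-4}$ gives $E[Y]$ to within $5/K$, as required.

## 4 Point Masses and Other Input Distributions

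To apply theorems 7 and 8 to another distribution, we need only a witness bound for it. For point masses we use two standard facts about cones [19]:

- (Minkowski) A cone defined by finitely many homogeneous non-strict linear inequalities is the set of nonnegative combinations of finitely many generators.
- (Carathéodory) A nonnegative combination of vectors is a nonnegative combination of a linearly independent subset of them.

**Lemma 9** *Let $D$ consist of finitely many point masses $x^1,\dots,x^m$, possibly mixed with a distribution $D'$ for which $M(D')$ and $V(D')$ are finite. Then $D$ has a witness bound $R(\alpha)=O(\alpha^{-6})$.*

**Proof:** All implied constants depend on $D$ alone. Let $F=H_w$ and $s_j=F(x^j)$. Subtracting a small positive multiple of $e_0$ from $w$ and rescaling gives a vector $v$ with $s_j\,v\cdot z(x^j)\ge1$ for all $j$. Fix one such $v$ for each of the finitely many patterns $s$, so that $|v|=O(1)$. If $D'$ is absent, $v$ is the required witness.

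Otherwise let $\mu'$ be the mean of $D'$. On $S(D')$ write $w\cdot z=\ell(x)=a\cdot(x-\mu')-\theta$, with $a$ parallel to $S(D')$. The map $\pi(w)=(a,\theta)$ is linear. If $\pi(w)=0$, the same small shift makes it nonzero without changing $F$ on $S(D')$ or at any $x^j$. So we may scale $w$ to have $|a|+|\theta|=1$.

We next replace $w$ by a vector of bounded length. It lies in the cone $C_s$ defined by $s_j\,w\cdot z(x^j)\ge0$ for all $j$. Fix generators for each $C_s$. Then $\pi(w)$ is a nonnegative combination of linearly independent images of generators. Only finitely many such independent sets occur and $|\pi(w)|\le1$, so the coefficients are $O(1)$. The same combination of the generators themselves is a vector $w'\in C_s$ with $\pi(w')=\pi(w)$ and $|w'|=O(1)$.

For $0<\beta\le1/4$ put $u=v+w'/\beta^3$ and $Y=1+|v\cdot z|$. The quantity $(1-F(x)\,u\cdot z)_+$ vanishes at each $x^j$. On $S(D')$ it is at most $(Y-|\ell|/\beta^3)_+$, which vanishes unless $Y\ge1/\beta$ or $|\ell|\le\beta^2$.

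Both events have probability $O(\beta)$ under $D'$. For the first, use $E_{D'}[Y^2]=O(1)$. For the second, if $|a|\ge\beta$ then $\ell$ has density at most $M(D')/\beta$. If $|a|<\beta$, then $|\theta|\ge3/4$, so the event forces $|a\cdot(x-\mu')|\ge1/2$, and Chebyshev's inequality applies.

By the Cauchy–Schwarz inequality, $E\,(1-F(x)\,u\cdot z)_+=O(\sqrt\beta)$. Take $\beta$ to be a small constant times $\alpha^2$. □

Goldberg also shows, by a compactness argument, that a finite sample always suffices to distinguish two functions that differ by $\epsilon$. In terms of witnesses, compactness gives the following.

**Lemma 10** *Every $D$ with finite variances has a finite witness bound.*

**Proof:** We claim that for every linear subspace $W\subseteq\mathbf R^{d+1}$, every $\alpha>0$ and every sequence $F_n=H_{w_n}$, some $u$ satisfies
$$E\big[(1-F_n(x)\,u\cdot z)_+\,\mathbf 1_{z\in W}\big]\le\alpha\quad\text{for infinitely many }n.$$
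For $W=\mathbf R^{d+1}$ this rules out a sequence in which $F_n$ has no $\alpha$-witness of length at most $n$, and so proves the lemma.

We use induction on $\dim W$. Projecting onto $W$, we may assume that $w_n\in W$. If $w_n=0$ infinitely often, as happens when $\dim W=0$, take $u=-e_0$. Otherwise normalize, and pass to a subsequence along which $w_n$ converges to a unit vector $w$. Apply the claim to $W'=W\cap w^\perp$ with $\alpha/2$, obtaining a vector $v$ and a further subsequence.

Put $u=v+Kw$. The contribution from $W'$ is still at most $\alpha/2$. On $W\setminus W'$, $F_n$ converges pointwise to the sign of $w\cdot z$. By dominated convergence, the contribution from that set tends to a limit of at most
$$E\big[(1+|v\cdot z|-K|w\cdot z|)_+\,\mathbf 1_{z\in W\setminus W'}\big].$$
By dominated convergence again, this is less than $\alpha/2$ for large $K$. □

**Corollary 11** *For every $D$ with finite variances, linear threshold functions can be learned from a finite number of fragments, which does not depend on the target. For $D$ as in lemma 9, the sample size and runtime are polynomial in $\epsilon^{-1}$ and $\log\delta^{-1}$. Both statements hold with noise, the second with polynomial dependence on $\rho_0^{-1}$.*

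**Proof:** Combine lemmas 9 and 10 with theorems 7 and 8. □

We have had no need of quadratic loss, but the bounds on it in [10] also follow from fact 4. Let $p_G$ be the conditional probability that $G(x)=1$ given $(i,x_i)$, and let $QL(G)=E\big(\frac{1+y}2-p_G\big)^2$, for noise-free labels $y$.

**Corollary 12** *If $D$ has witness bound $R$, then a linear threshold function $G$ of error $\epsilon>0$ satisfies $QL(G)-QL(F)\ge\epsilon^2/(4R(\epsilon/2)^2)$.*

**Proof:** Since $p_F$ is the conditional mean of $\frac{1+y}2$, the left side equals $\Delta=E(p_F-p_G)^2$. Since $\phi$ depends only on $(i,x_i)$, we have $c(F)-c(G)=2E[(p_F-p_G)\phi]$. Also $E(u\cdot\phi)^2=u_0^2+d\sum_{j\ge1}u_j^2E[z_j^2]\le|u|^2$. For an $(\epsilon/2)$-witness $u$ of length at most $R(\epsilon/2)$, fact 4 and Cauchy–Schwarz give $\epsilon\le2|u|\sqrt\Delta$. □

With lemma 5 the bound is $\epsilon^5/(1152\,dM^2V)$, which implies theorem 19 of [10]. With lemma 9 it gives theorem 20 of [10], whose proof is omitted there.

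## 5 Conclusion and Open Problems

Goldberg's theorem follows from two observations: bounded density provides a short witness, and the perceptron argument needs its updates to be correct only on average. Neither depends on the dimension being fixed.

Some dependence on the input distribution is unavoidable, by the lower bounds of [10]. We do not know the best exponent of $\epsilon^{-1}$ when only $M$ and $V$ are bounded. It would also be interesting to handle an unknown noise rate with one example of each kind per update, in place of the batches of section 3.3.

## References

[1] S. Ben-David and E. Dichterman (1998). Learning with restricted focus of attention. *J. Computer and System Sciences* **56**(3), 277–298.

[2] A. Blum, A. Frieze, R. Kannan and S. Vempala (1998). A polynomial-time algorithm for learning noisy linear threshold functions. *Algorithmica* **22**, 35–52.

[3] N. Cesa-Bianchi, S. Shalev-Shwartz and O. Shamir (2011). Efficient learning with partially observed attributes. *J. Machine Learning Research* **12**, 2857–2878.

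[4] C.K. Chow (1961). On the characterization of threshold functions. *Proc. Symp. on Switching Circuit Theory and Logical Design*, 34–38.

[5] A. Daniely and V. Feldman (2019). Locally private learning without interaction requires separation. *NeurIPS*. arXiv:1809.09165.

[6] A. De, I. Diakonikolas, V. Feldman and R.A. Servedio (2014). Nearly optimal solutions for the Chow parameters problem and low-weight approximation of halfspaces. *J. ACM* **61**(2). arXiv:1206.0985.

[7] I. Diakonikolas, D.M. Kane and A. Stewart (2018). Learning geometric concepts with nasty noise. *STOC*. arXiv:1707.01242.

[8] C. Gentile (2003). The robustness of the $p$-norm algorithms. *Machine Learning* **53**, 265–299.

[9] C. Gentile and M.K. Warmuth (1998). Linear hinge loss and average margin. *NIPS* **11**.

[10] P.W. Goldberg (2001). Learning fixed-dimension linear thresholds from fragmented data. Version of January 3, 2001; preliminary version in *COLT* 1999.

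[11] W. Hoeffding (1963). Probability inequalities for sums of bounded random variables. *J. Amer. Statist. Assoc.* **58**, 13–30.

[12] Y. Kou, Y. Wang and R. Meka. Learning with erasures. Preprint, arXiv:2612.39885.

[13] A.S. Nemirovski and D.B. Yudin (1983). *Problem Complexity and Method Efficiency in Optimization*. Wiley.

[14] A.B.J. Novikoff (1962). On convergence proofs on perceptrons. *Proc. Symp. on the Mathematical Theory of Automata* **12**, 615–622.

[15] R. O'Donnell and R.A. Servedio (2011). The Chow parameters problem. *SIAM J. Comput.* **40**(1), 165–199.

[16] G. Patrini, F. Nielsen, R. Nock and M. Carioni (2016). Loss factorization, weakly supervised learning and label noise robustness. *ICML*. arXiv:1602.02450.

[17] F. Rosenblatt (1958). The perceptron: a probabilistic model for information storage and organization in the brain. *Psychological Review* **65**, 386–408.

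[18] L. Trevisan, M. Tulsiani and S. Vadhan (2009). Regularity, boosting, and efficiently simulating every high-entropy distribution. *IEEE Conference on Computational Complexity*.

[19] G.M. Ziegler (1995). *Lectures on Polytopes*, chapter 1. Springer.
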